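# The Exact Rate of Kernel Factor Forecasts in Large Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel factor methods lift a panel of $N$ predictors into a much larger feature space, in the hope of finding factors that principal components miss. Two questions follow: (1) which of these factors can be recovered when predictors outnumber observations, and (2) how accurately any kernel method can forecast with them. We answer both for panels of length $T\le N^{1-1/m}$, for any fixed $m$, with pervasive linear factors and conditionally independent, strongly log-concave errors. For every configuration of the new loadings, the optimal rate is given by an explicit information matrix built from traces of products of these loadings. A closed-form kernel three-pass regression filter with automatic proxies attains the rate without knowing the loadings. No kernel method improves on it, even one that is given all parameters and all past factors. Factors that change no mean and no variance can be recovered at rate $\sqrt T$, however large $N$ is. Weaker factors pass through an infinite sequence of phase transitions.

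## 1 Introduction

Forecasts from a large panel usually rest on a few estimated factors. The diffusion index of Stock and Watson (2002) estimates them by principal components. The three-pass regression filter (3PRF) of Kelly and Pruitt (2015) uses proxies to direct the estimation toward the target. Both methods find factors that move the conditional means of the predictors.

Nonlinear transformations promise more. Bai and Ng (2008) add squared predictors, and Kutateladze (2022) uses kernel principal components. Jat and Padha (2024) run the 3PRF on an $M$-dimensional lift of the panel and obtain the forecast rate $\min(M,T)^{-1/2}$. They assume that the lifted panel has a factor structure whose squared loadings sum to order $M$. This leaves open what the lift adds to the original panel. Under a quadratic lift, a factor that moves only the covariance of weakly dependent errors has strength $O(\sqrt M)$, so it falls outside their theory. It is also unclear whether another kernel, or better proxies, would give a faster rate.

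Several literatures address parts of this problem. Feng (2023), Fan and Gu (2024) and Bing, He and Wang (2025) obtain optimal rates in nonlinear models whose factors enter the conditional mean. El Karoui (2010) and Donhauser, Wu and Yang (2021) show that common kernel estimators reduce to low-degree polynomials in high dimension. Seddik et al. (2020) show that the limiting spectrum of a Gram matrix of concentrated vectors depends only on means and covariances. Closest to us are Couillet and Benaych-Georges (2016) and Kammoun and Couillet (2023), who analyze spectral clustering of Gaussian classes with different covariances when $T\asymp N$. These analyses of kernels concern particular estimators or spectral statistics. They do not bound what an arbitrary function of the kernel matrix can achieve.

We give matching upper and lower bounds for each model separately. Let the idiosyncratic covariance matrix be $\Phi_0+\sum_{j=1}^L g_{tj}\Phi_j$, and let the target load on $g_t$ with coefficient $\beta_g$. Define the $L\times L$ matrix $\mathcal J$ and the number $\rho$ by

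$$
\mathcal J_{ab}=\sum_{k=0}^{m-1}\frac{T^k}{N^{k+1}}\sum_{j_1,\dots,j_k=0}^{L}\operatorname{tr}(\Phi_a\Phi_{j_1}\cdots\Phi_{j_k})\operatorname{tr}(\Phi_b\Phi_{j_1}\cdots\Phi_{j_k}),\qquad \rho^2=\beta_g'(I+\mathcal J)^{-1}\beta_g. \tag{1.1}
$$

Our filter has forecast error $O_p(\rho+T^{-1/2})$, and no kernel forecast has error $o_p(\rho)$. The loadings $\Phi_j$ may be dense, noncommuting and arbitrarily weak.

The filter uses products of inner products around cycles of dates. Such statistics were used by Li and Chen (2012) to compare covariance matrices and by Kong and Valiant (2017) to estimate spectra. The lower bound adds one date at a time, as in Bubeck and Ganguly (2018). It uses the Stein kernels of Courtade, Fathi and Pananjady (2019), iterated as in Fathi (2021). Related normal approximations for inner products are due to Jiang, Lee and Vempala (2019) and Mikulincer (2020). Our main technical step is a recursion for what the Gram matrix reveals about other bilinear forms of the sample. Unrolling it gives (1.1).

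Section 2 defines kernel forecasts. Section 3 presents the estimator and the assumptions, and Section 4 states the results. Section 5 evaluates the rate in three cases, and Section 6 concludes. All proofs are in the appendix.

### Definitions and notations

The $T\times N$ matrix $X$ has rows $x_t'$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a word $\mathbf j=(j_1,\dots,j_k)\in\{0,\dots,L\}^k$, put $|\mathbf j|=k$ and $\Phi_{\mathbf j}=\Phi_{j_1}\cdots\Phi_{j_k}$. The empty product is $I$. Relative entropy is denoted by $\mathrm{KL}$. The positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $K,L,m,h,R,\sigma$ introduced below. All other parameters may vary with $N$ and $T$.

## 2 Kernel Method

Gaussian and polynomial kernels, like all radial and inner-product kernels, are functions of $x_t'x_s$, $\|x_t\|$ and $\|x_s\|$. We therefore call a forecast a **kernel forecast** if it uses the panel only through $XX'$. It may also use side information, such as past targets and proxies, and it may be randomized. The definition covers principal component regression, kernel principal components, kernel ridge regression, nearest neighbors and the kernel 3PRF. The kernel, the bandwidth and the number of proxies may all be chosen by cross-validation.

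A small example shows what a kernel can add. Let $O$ be an unknown orthogonal matrix of order $N/2$, let $|g_t|\le 1/2$, and let

$$
x_t\mid g_t\sim\mathcal N(0,I+g_t\Phi_1),\qquad \Phi_1=\begin{pmatrix}0&O\\O'&0\end{pmatrix}. \tag{2.1}
$$

Every series is standard normal in every state. If $Eg_t=0$, the unconditional covariance matrix is the identity. The loading has order $N^2$ free parameters, far more than a short panel has entries. Yet, given the factors, $(x_t'x_s)^2/N$ has mean $1+g_tg_s$ and bounded variance for $t\ne s$. The factor can thus be estimated without an accurate estimate of its loading.

## 3 The Estimator

Let $(\mathcal S_t)$ be a filtration describing the state of the economy, and let $\mathcal S=\sigma(\bigcup_t\mathcal S_t)$. The linear factors $f_t\in\mathbb R^K$, the kernel factors $g_t\in\mathbb R^L$ and the target $y_t$ are adapted to it. Put $G_t=(1,g_t')'$, with coordinates indexed by $0,\dots,L$, and $F_t=(f_t',G_t')'$.

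**Assumption 1 (Data generating process).**

$$
x_t=\Lambda f_t+e_t,\qquad y_{t+h}=\beta'F_t+\eta_{t+h},\qquad \beta=(\beta_f',\beta_0,\beta_g')',
$$

where $E[\eta_{t+h}\mid\mathcal S_t]=0$. Given $\mathcal S$, the $e_t$ are independent with mean zero, the law of $e_t$ is $\mathcal S_t$-measurable, and its covariance matrix is

$$
\Sigma_t=\Phi_0+\sum_{j=1}^Lg_{tj}\Phi_j
$$

for nonrandom symmetric matrices $\Phi_j$.

The quadratic lift $x_tx_t'$ then has a factor structure in which $\Phi_j$ is the loading of $g_{tj}$. Higher moments may depend on $g_t$, or on any other part of the state, in an unspecified way. Factors with zero coefficients in $\beta$ are irrelevant. The infeasible best forecast is $E_Ty_{T+h}=\beta'F_T$.

Divide the sample into consecutive blocks $B_1,\dots,B_{m+4}$ of length $n=\lfloor (T-h)/(m+4)\rfloor$, and put $\gamma=\sqrt{N/n}$. Let $X_i$ collect the rows in $B_i$.

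We first remove the linear factors from the inner product. For $i=1,2$, let $V_i$ hold the $K$ leading orthonormal eigenvectors of $X_iX_i'$. Set

$$
\hat\Lambda_i=\frac{X_i'V_i}{\sqrt n},\qquad \Pi=I-\hat\Lambda_1(\hat\Lambda_2'\hat\Lambda_1)^{-1}\hat\Lambda_2',\qquad \kappa_{ts}=x_t'\Pi x_s,\qquad \hat f_t=\frac{\hat\Lambda_1'x_t}{\sqrt N}.
$$

If $K=0$, then $\Pi=I$. The three passes are given in Table 1. They use proxies $z_t\in\mathbb R^{L+1}$, which are constructed in Table 2.

**Table 1: The filter**

| Pass | Description |
|---|---|
| 1. | Estimate loadings from the proxies: $\hat\Phi_{i,j}=n^{-1}\sum_{t\in B_{4+i}}z_{tj}x_tx_t'$ for $1\le i\le m-1$ and $0\le j\le L$. |
| 2. | For each later date $t$ and each word $\mathbf j$ of length $k\le m-1$, compute $\hat q_{t,\mathbf j}=N^{-1/2}\gamma^{-k}\,x_t'\Pi\hat\Phi_{1,j_1}\Pi\cdots\hat\Phi_{k,j_k}\Pi x_t$. Stack $\hat F_t=(\hat f_t',\sqrt N,\hat q_t')'$. |
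| 3. | Let $\hat\theta$ minimize $n^{-1}\sum_{t\in B_{m+4}}(y_{t+h}-\theta'\hat F_t)^2+\theta'\theta$. The forecast is $\hat y_{T+h}=\hat\theta'\hat F_T$. |

**Table 2: Automatic proxies**

| Step | Description |
|---|---|
| 1. | For each date $t$ after $B_3$, form the kernel vector $\mathcal K_t=(\kappa_{ts}^2/N)_{s\in B_3}$. |
| 2. | Let $\mathcal K$ have rows $\mathcal K_t'$, $t\in B_4$. Let $\alpha$ hold its $L+1$ leading right singular vectors, and put $D=(I+\alpha'\mathcal K'\mathcal K\alpha/n)^{1/2}$. |
| 3. | For each date $t$ after $B_4$, set $z_t=D^{-1}\alpha'\mathcal K_t$. |

The empty word gives the residual dispersion $\kappa_{tt}/\sqrt N$. Words of length one give the second pass of a 3PRF with a quadratic kernel, up to normalization. Longer words multiply the estimated loadings as matrices.

No $N\times N$ matrix has to be formed. Each $\kappa_{ts}$ is a function of $XX'$, and

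$$
\hat q_{t,\mathbf j}=\frac{\kappa_{t,B_5}\operatorname{diag}(z_{B_5,j_1})\,\kappa_{B_5,B_6}\cdots\operatorname{diag}(z_{B_{4+k},j_k})\,\kappa_{B_{4+k},t}}{\sqrt N\,(Nn)^{k/2}} .
$$

The filter is therefore a kernel forecast, and it takes $O(NT^2)$ operations. We now list the remaining assumptions. Throughout, $R\ge1$ and $\sigma>0$ are fixed.

**Assumption 2 (Factors, loadings and residuals).**

1. $\|F_t\|$, $\|\beta\|$, $\|\Phi_j\|$ and $E[\eta_{t+h}^2\mid\mathcal S_t]$ are at most $R$.
2. The eigenvalues of $\Lambda'\Lambda/N$ lie in $[1/R,R]$.
3. With probability tending to one, $n^{-1}\sum_{t\in B_i}F_tF_t'\succeq I/R$ for every block.

The bound on $\Phi_j$ gives the bounded idiosyncratic eigenvalues of Chamberlain and Rothschild (1983). No lower bound is placed on $\Phi_1,\dots,\Phi_L$.

**Assumption 3 (Dependence).** Given $\mathcal S$, $e_t$ is the sum of a vector $w_t$ and an independent $\mathcal N(0,\sigma^2I)$ measurement error. The vector $w_t$ has density $\exp(-\mathcal V_t)$, where $\mathcal V_t(w)-\|w\|^2/(2R)$ is convex.

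For Gaussian errors, this only bounds the eigenvalues of $\Sigma_t$ above and away from zero. In general it permits skewness and nonlinear dependence across series.

**Assumption 4 (Short panel).** $T\to\infty$ and $T\le N^{1-1/m}$ for a fixed integer $m\ge2$.

**Assumption 5 (Side information).** The side information is a $\sigma$-field $\mathcal H$ with $\sigma(\mathcal S_{T-1},f_T,y_T)\subset\mathcal H\subset\mathcal S_T$. Given $\mathcal H$, the factor $g_T$ has a density bounded by $R$.

Assumption 5 is used only for the lower bound. It gives a competing forecaster all past factors, which are perfect proxies, and the current linear factors. It requires only that $g_T$ has an innovation that must be read from the panel.

## 4 Theoretical Results

The first result shows that the extracted factors carry the information in (1.1).

**Theorem 1.** *Let Assumptions 1–4 hold. There are $H_f$, $H_0$ and $H$, not depending on $t$, such that for every date $t$ after $B_{m+3}$,*

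$$
\hat f_t=H_ff_t+O_p(1),\qquad \hat q_t=H_0+Hg_t+O_p(1).
$$

*They satisfy $\|H_f^{-1}\|=O_p(N^{-1/2})$, $\|H_0\|=O_p(\sqrt N)$ and*

$$
I+\mathcal J\preceq O_p(1)\,(I+H'H).
$$

The matrix $H$ plays the role of the usual rotation. Here it may be singular, and its singular values may have very different orders. The penalty in the third pass adapts to this without tuning.

**Theorem 2.** *Under Assumptions 1–4,*

$$
\hat y_{T+h}-E_Ty_{T+h}=O_p(\rho+T^{-1/2}).
$$

The next theorem shows that $\rho$ cannot be improved in any model satisfying the assumptions.

**Theorem 3.** *Let Assumptions 1–5 hold, let $\beta_g\ne0$, and let $N\ge C$. Let $\tilde y$ be any function of $XX'$, $\mathcal H$ and independent randomization. The function may depend on all parameters of the model. Then, for $0<\epsilon<1$,*

$$
P\big(|\tilde y-E_Ty_{T+h}|\le\epsilon\rho\big)\le\frac{C}{\log(1/\epsilon)}. \tag{4.1}
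$$

*Moreover, for every $\epsilon$ and every forecasting rule that uses $X$ and $\mathcal H$ without restriction, there is an orthogonal matrix $O$ such that (4.1) holds when the rule is applied to the panel $(Ox_t)$.*

A consistent kernel forecast therefore exists if and only if $\rho\to0$. The assumptions and $\mathcal J$ are unchanged by rotating the panel. The second statement is thus a minimax bound for all methods, over the rotations of any single model.

**Remark 1.** The term $T^{-1/2}$ is the cost of estimating $\beta$, and it remains when the factors are observed. With independent standard normal $\eta_t$, shifting $\beta_0$ by $T^{-1/2}$ changes the law of the data by a bounded relative entropy.

**Remark 2.** Theorem 3 allows perfect proxies, while the filter constructs its proxies from the panel alone. In this model, better supervision can improve constants but not the rate.

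## 5 Applications

### 5.1 Pervasive covariance factors

Define $P=(\operatorname{tr}(\Phi_i\Phi_j)/N)_{0\le i,j\le L}$. The term $k=1$ of (1.1) gives

$$
u'\mathcal Ju\ge T\,\|P(0,u')'\|^2. \tag{5.1}
$$

If the lower $L\times L$ block of $P$ has eigenvalues bounded away from zero, then $\rho=O(T^{-1/2})$. The rate of Jat and Padha (2024) is then attained with loadings of strength $\sqrt M$ in place of $M$, where $M\asymp N^2$. The sample size may grow arbitrarily slowly relative to $N$. In example (2.1), $\mathcal J\asymp T$.

### 5.2 Factors in higher moments

Let $L=1$ and $\Phi_1=0$, so that $g_t$ can affect the panel only through moments of order three and above. Then $\rho=|\beta_g|$, and no kernel forecast is consistent. This holds even when the series are conditionally independent with third moment $g_t$ and $K=0$. In that case $N^{-1}\sum_ix_{it}^3$ estimates the factor at rate $N^{-1/2}$. Transforming each series separately, in the manner of Bai and Ng (2008), can therefore reveal factors that the Gaussian kernel misses at every bandwidth.

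### 5.3 Weak covariance factors

Take $L=1$, $\beta_g=1$ and $2\le k\le m-1$. Let $\Phi_0$ have eigenvalues $1,\dots,k+1$ with equal, even multiplicities. Let $\pi$ be a polynomial of degree $k$ that is orthogonal to all lower degrees on these eigenvalues. Put $\Phi_1=\lambda\pi(\Phi_0)$ with $\lambda\to0$.

Then $\operatorname{tr}(\Phi_1\Phi_0^j)$ vanishes for $j<k$ and has order $\lambda N$ for $j=k$. A trace containing $\Phi_1$ at least twice is $O(\lambda^2N)$, and $\operatorname{tr}\Phi_1^2\asymp\lambda^2N$. Hence

$$
\mathcal J\asymp\lambda^4T+\lambda^2N(T/N)^k .
$$

Consistent forecasting is possible exactly when

$$
\lambda\gg\min\{T^{-1/4},\,N^{(k-1)/2}T^{-k/2}\}.
$$

The second threshold takes over at $T=N^{(2k-2)/(2k-1)}$. This gives transitions at $N^{2/3},N^{4/5},N^{6/7},\dots$

Now reverse the sign of $\Phi_1$ on half of each eigenspace of $\Phi_0$. The matrix $P$ is unchanged, but $\mathcal J\asymp\lambda^4T$. For $k=2$, $T\asymp N^{4/5}$ and $\lambda=N^{-1/4}$, the first model has optimal rate $N^{-1/20}$, while the second admits no consistent kernel forecast. The Gram matrix of the lifted loadings, which is the usual measure of factor strength, therefore does not determine the rate.

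## 6 Conclusion

In a short panel, the accuracy of kernel factor forecasts is governed by the matrix $\mathcal J$. A three-pass filter attains the optimal rate by using matrix products of its estimated quadratic loadings, and no other kernel or choice of proxies improves that rate. The results assume pervasive linear factors and errors that are independent over time given the state. They do not cover $T\asymp N$, and they determine rates but not constants.

## A Technical Appendix

### A.1 Standard Results

A law is *$C$-strongly log-concave* if its density is $e^{-\mathcal V}$ with $\mathcal V-\|\cdot\|^2/(2C)$ convex. The value $+\infty$ is allowed. A law has *Poincaré constant $C$* if $\operatorname{Var}\phi\le CE\|\nabla\phi\|^2$ for all smooth $\phi$.

**(F1)** Strong log-concavity is preserved by products, marginals and multiplication of the density by a log-concave function. Convolution adds the constants. A $C$-strongly log-concave law $\mu$ has Poincaré constant $C$. It is sub-Gaussian, and every law $\mu'$ satisfies $\|\operatorname{mean}\mu'-\operatorname{mean}\mu\|^2\le2C\,\mathrm{KL}(\mu'\|\mu)$. It is the image of a standard normal law under a $\sqrt C$-Lipschitz map. See Saumard and Wellner (2014) and Caffarelli (2000).

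**(F2)** Let $\zeta,\zeta^*$ be independent standard normal vectors, and let $\phi$ be a locally Lipschitz, integrable map into a finite-dimensional normed space. For $p\ge1$, $E\|\phi(\zeta)-E\phi(\zeta)\|^p\le(\pi/2)^pE\|\mathrm d\phi(\zeta)[\zeta^*]\|^p$ (Pisier, 1986).

**(F3)** An $\ell\times p$ matrix with independent centered rows that are sub-Gaussian with scale $s$ has norm at most $Cs(\sqrt\ell+\sqrt p+t)$, with probability at least $1-2e^{-t^2}$ (Vershynin, 2018). If the entries are independent standard normal and $\ell\le p$, all singular values are within $\sqrt\ell+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F4)** For fixed $A$ and independent standard normal $\zeta_{ij}$, $E\|(A_{ij}\zeta_{ij})\|$ is at most a constant times the sum of the largest row norm of $A$, the largest column norm of $A$, and $(\sum A_{ij}^4)^{1/4}$ (Latała, 2005).

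Put $\tilde x_t=(e_t',f_t')'$ and $\tilde\Sigma_t=\operatorname{diag}(\Sigma_t,0)$. Apply (F1) and (F2), first to linear and then to quadratic maps. Given $\mathcal S$, for fixed $A$ and $s\ne t$, this yields

$$
\big\|\,\|A\tilde x_t\|\,\big\|_{L^p}+\|\tilde x_t'A\tilde x_s\|_{L^p}+\|\tilde x_t'A\tilde x_t-\operatorname{tr}(A\tilde\Sigma_t)\|_{L^p}\le C_p\|A\|_F. \tag{A.1}
$$

### A.2 Proofs of Theoretical Results

Lemmas 1–3 concern the filter, and Lemmas 4–7 concern the lower bound.

For the filter, fix an arbitrarily small failure probability. We replace each $O_p$ bound concerning the first four blocks by a bound with a constant $C$, on an event determined by those blocks and their states. Here $C$ may also depend on the failure probability. We work on this event and, where needed, on the event in Assumption 2.3. The matrices $\mathbf f_i,\mathbf G_i,\mathbf e_i$ collect the rows of block $B_i$. We write $E^*$ for expectation given $\mathcal S$ and the first four blocks.

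**Lemma 1.** *We have $\kappa_{ts}=\tilde x_t'\tilde\Pi\tilde x_s$, where $\tilde\Pi=\operatorname{diag}(I_N,0)+\Theta$, $\operatorname{rank}\Theta\le3K$ and $\|\Theta\|\le C\gamma$. Also $\|\hat\Lambda_1\|\le C\sqrt N$ and $\|(\hat\Lambda_1'\Lambda)^{-1}\|\le C/N$.*

*Proof.* Write $\hat\Lambda_i=\Lambda A_i+E_i$, with $A_i=\mathbf f_i'V_i/\sqrt n$ and $E_i=\mathbf e_i'V_i/\sqrt n$. By (F3),

$$
\|\mathbf e_i\|\le C\sqrt N,\qquad\|\mathbf e_i\Lambda\|\le C\sqrt{nN},\qquad\|\mathbf e_2\mathbf e_1'\|\le C\sqrt{nN},
$$

where the last bound follows by conditioning on $\mathbf e_1$. Thus $\|E_i\|+\|E_2'E_1\|\le C\gamma$ and $\|E_i'\Lambda\|\le C\sqrt N$.

The $K$th singular value of $\hat\Lambda_i$ equals that of $X_i/\sqrt n$, which is at least $c\sqrt N$ by Weyl's inequality. Since $\gamma=o(\sqrt N)$, both $A_i$ and $A_i^{-1}$ are bounded. It follows that $\hat\Lambda_2'\hat\Lambda_1$ and $\hat\Lambda_1'\Lambda$ have inverses of norm at most $C/N$, and that $\|\Pi\|\le C$.

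The identities $\Pi\hat\Lambda_1=0$ and $\hat\Lambda_2'\Pi=0$ give

$$
\Pi\Lambda=-\Pi E_1A_1^{-1},\qquad\Pi'\Lambda=-\Pi'E_2A_2^{-1},\qquad\Lambda'\Pi\Lambda=(A_2^{-1})'E_2'\Pi E_1A_1^{-1}.
$$

Moreover $\|E_2'(I-\Pi)E_1\|\le C\sqrt N\cdot N^{-1}\cdot\sqrt N=C$. All three matrices therefore have norm at most $C\gamma$. Take $\tilde\Pi=(I,\Lambda)'\Pi(I,\Lambda)$. ∎

The automatic proxies need not span every factor. The next lemma shows that they miss only weak loadings.

**Lemma 2.** *For $t$ after $B_4$, $E^*\|z_t\|^p\le C_p$. Put $\Phi^*_{i,j}=n^{-1}\sum_{t\in B_{4+i}}E^*[z_{tj}]\Sigma_t$. For each $i$ and $a$,*

$$
\Phi_a=\sum_{j=0}^Lc_{i,aj}\Phi^*_{i,j}+\Xi_{i,a},\qquad |c_{i,aj}|+\|\Xi_{i,a}\|\le C,\qquad\|\Xi_{i,a}\|_F^2\le \frac{CN}{\sqrt n}. \tag{A.2}
$$

*Proof. Step 1: the kernel matrix.* By (F3), (A.1) and Lemma 1, we may assume

$$
\|\mathbf e_3\|^2\le CN,\qquad\sum_{s\in B_3}\|\Theta\tilde x_s\|^2\le CN,\qquad\sum_{s\in B_3}\sum_j\big(e_s'\Phi_je_s-\operatorname{tr}(\Phi_j\Sigma_s)\big)^2\le CnN.
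$$

Condition on $\mathcal S$ and the first three blocks. For a later date $t$, let $k_{ts}=e_t'e_s/\sqrt N$. Let $\mathcal K_t^0$ be the centered vector with entries $k_{ts}^2-e_s'\Sigma_te_s/N$.

Since $\kappa_{ts}=e_t'e_s+\tilde x_t'\Theta\tilde x_s$, the $L^p$ norm of $\kappa_{ts}^2/N-k_{ts}^2$ is at most $C_p\|\Theta\tilde x_s\|/\sqrt N$. Also $\operatorname{tr}(\Sigma_t\Sigma_s)/N=G_s'PG_t$. Hence

$$
\mathcal K_t=\mathbf G_3PG_t+\mathcal K^0_t+r_t,
$$

where $\|r_t\|$ has bounded moments of every order. For a unit vector $u$, $u'\mathcal K_t^0$ is a centered quadratic form in $e_t$. Its matrix $\mathbf e_3'\operatorname{diag}(u)\mathbf e_3/N$ has bounded Frobenius norm, so $u'\mathcal K^0_t$ also has bounded moments.

Let $\mathcal K^0$ have rows $(\mathcal K_t^0)'$, $t\in B_4$. By (F1) and (F2), $E\|\mathcal K^0\|\le CE\|(k_{ts}k^*_{ts})\|$. Here, given the underlying Gaussian vectors, $k^*$ has independent centered Gaussian rows with covariance at most $CI$. Adding independent Gaussian noise and using Jensen's inequality, we may replace $k^*$ by a matrix of independent $\mathcal N(0,C)$ entries. Now (F4) and (F3) give

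$$
E\|\mathcal K^0\|\le CE\Big[\|(k_{ts})\|+\big(\textstyle\sum k_{ts}^4\big)^{1/4}\Big]\le C\sqrt n.
$$

We may thus assume $\|\mathcal K-\mathbf G_4P\mathbf G_3'\|\le C\sqrt n$.

*Step 2: the proxies.* Put $Q=\alpha'\mathbf G_3P$. The matrix $\mathbf G_4P\mathbf G_3'$ has rank at most $L+1$, so $\|\mathcal K(I-\alpha\alpha')\|\le C\sqrt n$. All singular values of $\mathbf G_3$ and $\mathbf G_4$ have order $\sqrt n$. Therefore $\|(I-\alpha\alpha')\mathbf G_3P\|\le C$, and

$$
\sqrt n\,\|Pu\|\le C(\|Qu\|+\|u\|)\quad\text{for all }u. \tag{A.3}
$$

Since $\|\mathcal K\alpha-\mathbf G_4Q'\|\le C\sqrt n$, we have $c(I+QQ')\preceq D^2\preceq C(I+QQ')$. By Step 1, $Dz_t-QG_t$ has bounded moments under $E^*$. As $D^{-1}$ and $D^{-1}Q$ are bounded, so does $z_t$.

*Step 3: the decomposition.* Fix a block $B_{4+i}$, and put $\Omega=n^{-1}\sum G_tG_t'$ and $\Upsilon=n^{-1}\sum E^*[z_t]G_t'$. Then $\|D\Upsilon-Q\Omega\|\le C$.

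For a constant $\lambda\ge1$, let $Q^+=Q'(\lambda^2I+QQ')^{-1}$. We have $\|Q^+\|\le1/\lambda$, $\|Q^+D\|\le C$ and $0\preceq Q^+Q\preceq I$. Consider

$$
Y=R^{-2}Q^+D\Upsilon+I-Q^+Q=I-Q^+Q(I-R^{-2}\Omega)+O(1/\lambda).
$$

Since $\|I-R^{-2}\Omega\|\le1-R^{-3}$, the inverse of $Y$ is bounded once $\lambda$ is large enough. Thus

$$
I=(R^{-2}Y^{-1}Q^+D)\Upsilon+W,\qquad W=Y^{-1}(I-Q^+Q).
$$

Because $\|Q(I-Q^+Q)\|\le\lambda$, (A.3) gives $\|PW'\|\le C/\sqrt n$. Apply the last identity to the list $(\Phi_0,\dots,\Phi_L)$, noting that $\Phi^*_{i,j}=\sum_b\Upsilon_{jb}\Phi_b$. The remainder is $\Xi_{i,a}=\sum_bW_{ab}\Phi_b$, and $\|\Xi_{i,a}\|_F^2=N(WPW')_{aa}$. ∎

**Lemma 3.** *For $t$ after $B_{m+3}$ and $|\mathbf j|=k\le m-1$,*

$$
E^*\Big(\hat q_{t,\mathbf j}-N^{-1/2}\gamma^{-k}\operatorname{tr}(\Sigma_t\Phi^*_{1,j_1}\cdots\Phi^*_{k,j_k})\Big)^2\le C.
$$

*Proof.* Put $S_0=\tilde x_t\tilde x_t'$ and $S_i=n^{-1}\sum_{s\in B_{4+i}}z_{sj_i}\tilde x_s\tilde x_s'$. Under $E^*$, the summands for different dates are independent, and

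$$
\sqrt N\gamma^k\hat q_{t,\mathbf j}=\operatorname{tr}(S_0\tilde\Pi S_1\tilde\Pi\cdots S_k\tilde\Pi).
$$

We bound the bias and the standard deviation of this trace by $C\sqrt N\gamma^k$. Note that $1\le\gamma\le\sqrt N$.

By (A.1), Cauchy–Schwarz and duality,

$$
\|E^*[z_{sj}\tilde x_s\tilde x_s']-E^*[z_{sj}]\tilde\Sigma_s\|_F\le C.
$$

So $\Omega_i=E^*S_i$ has bounded operator norm. It is within a constant, in Frobenius norm, of $\operatorname{diag}(\Phi^*_{i,j_i},0)$, or of $\tilde\Sigma_t$ if $i=0$.

Expand the mean $\operatorname{tr}(\Omega_0\tilde\Pi\cdots\Omega_k\tilde\Pi)$. A term containing $\Theta$ is at most $C\gamma^{k+1}$, because $\Theta$ has bounded rank. A term without $\Theta$ that contains one of the Frobenius-bounded corrections is at most $C\sqrt N$. The only other term is the trace in the statement. This bounds the bias.

Next substitute $S_i=\Omega_i+(S_i-\Omega_i)$, and consider a term with $r\ge1$ centered factors. Between these factors stand matrices $A_1,\dots,A_r$ that are fixed under $E^*$. If $A_l$ contains $m_l\ge1$ copies of $\tilde\Pi$, then $\sum m_l=k+1$ and

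$$
\|A_l\|_F\le C\|\tilde\Pi\|_F\|\tilde\Pi\|^{m_l-1}\le C\sqrt N\gamma^{m_l-1}.
$$

The term is an average of at least $n^{r-1}$ uncorrelated summands, one for each choice of dates.

Suppose $r\ge2$. Centering in each date is an $L^2$ contraction, so it suffices to bound the uncentered summand. That is a product of proxies and of bilinear forms $\tilde x_s'A_l\tilde x_{s'}$ with $s\ne s'$. By Hölder's inequality and (A.1), the standard deviation of the term is at most

$$
Cn^{-(r-1)/2}N^{r/2}\gamma^{k+1-r}=C\sqrt N\gamma^k.
$$

Suppose $r=1$. If the centered factor is $S_0-\Omega_0$, then (A.1) gives the bound $C\|A_1\|_F\le C\sqrt N\gamma^k$. Otherwise $k\ge1$ and there are $n$ summands. Each has $L^2$ norm at most

$$
C\big(\|A_1\|_F+|\operatorname{tr}(A_1\tilde\Sigma_s)|\big)\le C(\sqrt N\gamma^k+N+\gamma^{k+1}).
$$

Division by $\sqrt n$ gives the same bound, since $N/\sqrt n=\sqrt N\gamma$. ∎

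We turn to the lower bound. Rescale the panel so that $\sigma^2=2$, which changes each term of (1.1) by a constant factor. Lemmas 4–7 are conditional on $\mathcal S$, and $N$ is large.

Let $d=N-K$. Let $a_t\in\mathbb R^K$ and $\bar x_t\in\mathbb R^d$ be the coordinates of $x_t$ in orthonormal bases of the column space of $\Lambda$ and of its complement. A bar denotes restriction to the complement. We can write

$$
\bar x_t=\bar w_t+\zeta_t+\xi_t
$$

with independent standard normal $\zeta_t$ and $\xi_t$. For a set $\mathcal I$ of $\ell\le T$ dates, define

$$
S_{\mathcal I}=\bar X_{\mathcal I}\bar X_{\mathcal I}',\qquad U_{\mathcal I}=S_{\mathcal I}^{-1/2}\bar X_{\mathcal I},\qquad\mathcal D_{\mathcal I}=\big((a_t)_{t\in\mathcal I},S_{\mathcal I}\big),\qquad\Gamma_{\mathcal I}[A]=E[U_{\mathcal I}AU_{\mathcal I}'\mid\mathcal D_{\mathcal I}].
$$

The rows of $U_{\mathcal I}$ are orthonormal, and $\mathcal D_{\{1,\dots,T\}}$ determines $XX'$.

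**Lemma 4.** *With probability at least $1-Ce^{-cN}$, the eigenvalues of $S_{\mathcal I}$ lie in $[cN,CN]$. The law of $U_{\mathcal I}$ given $\mathcal D_{\mathcal I}$ is within total variation $\delta(\mathcal D_{\mathcal I})$ of a law on $\{\|U\|\le1\}$ with Poincaré constant $C/N$, where $E\delta(\mathcal D_{\mathcal I})\le Ce^{-cN}$.*

*Proof.* We drop the subscript $\mathcal I$. The plan is to change the model on an exponentially unlikely event so that a posterior becomes strongly log-concave.

*Step 1: an additive representation.* Let $V$ have rows $(\bar w_t+\zeta_t)'$. The likelihood of $a=(a_t)$ is Gaussian and hence log-concave in $(w_t)$. By (F1), $V$ is $C$-strongly log-concave given $a$.

Write $|V|=(VV')^{1/2}$ and $\operatorname{pol}(V)=|V|^{-1}V$, and put $O=\operatorname{pol}(V)$. Split the matrix with rows $\xi_t'$ along the row space of $V$ and its complement. Jointly with $a$, this gives the distributional identities

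$$
\bar X=V+ZO+W^{1/2}\operatorname{pol}\big(Y(I-O'O)\big),
$$

$$
S=\Psi(V,Z)+W,\qquad\Psi(V,Z)=VV'+|V|Z'+Z|V|+ZZ'.
$$

Here $Z$ and $Y$ are standard normal matrices of sizes $\ell\times\ell$ and $\ell\times d$. The matrix $W$ is standard Wishart with $d-\ell$ degrees of freedom. The objects $(a,V)$, $Z$, $Y$ and $W$ are independent.

Call a configuration *regular* if $\|Z\|\le\sqrt N$, $\|Y\|\le C\sqrt N$, and the singular values of $V$, $W^{1/2}$ and $Y(I-O'O)$ lie in $[c\sqrt N,C\sqrt N]$. By (F3), this has probability at least $1-Ce^{-cN}$. For the lower bound on $V$, project onto a subspace of dimension $d-\ell$ orthogonal to all the $\bar w_t$. The first claim follows because $S\succeq W$.

On regular configurations, $U=S^{-1/2}\bar X$ is a $C$-Lipschitz function of $(V/\sqrt N,Z/\sqrt N,Y/\sqrt N,S/N)$ in Frobenius norm. Indeed, after substituting $W=S-\Psi$, it is built from sums and products of bounded matrices and from the maps $A\mapsto A^{\pm1/2}$ on $\{A\succeq cI\}$. Extend this function by Kirszbraun's theorem and project it onto the convex set $\{\|U\|\le1\}$. Call the result $\mathcal U$.

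*Step 2: smoothing $\Psi$.* Choose an even, smooth, compactly supported $\phi$ with $\phi(s)=s$ on the interval $[c,C]$ used above. Put $\psi(V)=\sqrt N\phi(|V|/\sqrt N)$. This is the upper left block of $\sqrt N\phi(A)$, where

$$
A=\frac1{\sqrt N}\begin{pmatrix}0&V\\V'&0\end{pmatrix}.
$$

Write $\phi(A)=\int\hat\phi(s)e^{isA}\,ds$. By Duhamel's formula, the derivative of $e^{isA}$ in a symmetric direction $\dot A$ has Frobenius norm at most $|s|\|\dot A\|_F$. The second derivative has nuclear norm at most $s^2\|\dot A\|_F^2$. Hence

$$
\|\mathrm d\psi[\dot V]\|_F\le C\|\dot V\|_F,\qquad\|\mathrm d^2\psi[\dot V,\dot V]\|_*\le CN^{-1/2}\|\dot V\|_F^2.
$$

Let $\tilde\Psi$ be $\Psi$ with $\psi(V)$ in place of $|V|$. On the convex set $\{\|Z\|\le\sqrt N\}$, its second derivative in the direction $(\dot V,\dot Z)$ satisfies

$$
\|\mathrm d^2\tilde\Psi\|_*\le C_1\big(\|\dot V\|_F^2+\|\dot Z\|_F^2\big). \tag{A.4}
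$$

*Step 3: changing the Wishart tails.* The density of $W$ is proportional to $\exp(-\operatorname{tr}q_0(W))$, where $q_0(s)=(s-\nu\log s)/2$ and $\nu=d-2\ell-1$. Fix a small constant $\epsilon_0\le1/2$. Let $q$ equal $q_0$ on $[(1-\epsilon_0)\nu,(1+\epsilon_0)\nu]$ and follow the tangent lines outside this interval.

Then $\mathcal Q=\operatorname{tr}q(\cdot)$ is convex on all symmetric matrices, with $\|\nabla\mathcal Q\|\le\epsilon_0$. Let $\tilde W$ have density proportional to $e^{-\mathcal Q}$. We claim that $W$ and $\tilde W$ are within total variation $Ce^{-cN}$.

Put $p(s)=P(\|\tilde W-\nu I\|\le s\epsilon_0\nu)$. This function is log-concave by Prékopa's theorem. The two densities are proportional on the set with $s=1$. By (F3) and $\ell=o(N)$, $W$ lies in the set with $s=1/2$ with probability at least $1-Ce^{-c_1N}$. Thus $p(1)/p(1/2)\le1+Ce^{-c_1N}$, and log-concavity gives

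$$
p(s)\le p(1)\exp(Cse^{-c_1N}),\qquad s\ge1.
$$

Convexity and integration by parts give

$$
E[\mathcal Q(\tilde W)-\mathcal Q(\nu I)]\le E\langle\nabla\mathcal Q(\tilde W),\tilde W-\nu I\rangle=\ell(\ell+1)/2.
$$

Since $q(s)-q(\nu)\ge\max(0,c|s-\nu|-CN)$, we get $E\|\tilde W-\nu I\|\le CN^2$. Hence $p(s)\ge1-CN/s$. Taking $s=e^{c_1N/2}$ shows that $p(1)\ge1-Ce^{-cN}$, which proves the claim.

*Step 4: the posterior.* Let $\tilde Z$ be $Z$ conditioned on $\|Z\|\le\sqrt N$. Set $\tilde S=\tilde\Psi(V,\tilde Z)+\tilde W$, and let $\tilde U$ be the value of $\mathcal U$ at the modified variables. The triples $(a,S,U)$ and $(a,\tilde S,\tilde U)$ are within total variation $Ce^{-cN}$. The expected distance between the conditional laws of their last components is at most twice this.

Given $(a,\tilde S)$, the density of $(V,\tilde Z,Y)$ is proportional to its prior density times

$$
\exp\{-\mathcal Q(\tilde S-\tilde\Psi(V,\tilde Z))\}.
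$$

The function $\mathcal Q$ is a supremum of affine functions whose slopes have operator norm at most $\epsilon_0$. By (A.4),

$$
\mathcal Q(\tilde S-\tilde\Psi(V,Z))+C_1\epsilon_0\big(\|V\|_F^2+\|Z\|_F^2\big)
$$

is a supremum of convex functions on $\{\|Z\|\le\sqrt N\}$, and so is convex there. The constant $C_1$ does not depend on $\epsilon_0$. For small $\epsilon_0$, the posterior is therefore $C$-strongly log-concave. Finally, for fixed $\tilde S$, $\tilde U$ is a $C/\sqrt N$-Lipschitz function of $(V,\tilde Z,Y)$. ∎

**Lemma 5.** *Let $U$ be a random $\ell\times p$ matrix with $\ell,p\le2N$ and $\|U\|\le C$. Suppose its law is within total variation $\delta$ of a law on $\{\|U\|\le C\}$ with Poincaré constant $C/N$. Let $v$ be centered and $C$-strongly log-concave with covariance $\Omega$, and let $\xi$ be standard normal. Let $U,v,\xi$ be independent, and put $\Gamma=I+E[U\Omega U']$. Then*

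$$
E\,\mathrm{KL}\big(\operatorname{law}(Uv+\xi\mid v)\,\big\|\,\mathcal N(0,\Gamma)\big)\le C\big(1+\|EU\|_F^2+N\delta\big).
$$

*Proof.* First let $\delta=0$. By the Poincaré inequality and the Riesz representation theorem, every centered $\phi(U)\in L^2$ has a vector field $\tau_\phi$ such that

$$
E[\phi\psi]=E\langle\tau_\phi,\nabla\psi\rangle\ \text{ for smooth }\psi,\qquad E\|\tau_\phi\|_F^2\le\frac CNE\phi^2. \tag{A.5}
$$

Let $\mu=EU$, and apply (A.5) to each entry $(U-\mu)_{ij}$. We obtain an array $\tau_{ij,kl}(U)$ with

$$
E\tau_{ij,kl}=\operatorname{Cov}(U_{ij},U_{kl}),\qquad E\|\tau\|_F^2\le(C/N)^2\ell p\le C.
$$

Write $\tau[A]_{ik}=\sum_{j,l}\tau_{ij,kl}A_{jl}$, and put

$$
A_1=\tau[vv'-\Omega]-\mu\Omega\mu',\qquad A_2=\tau[\Omega]-E\tau[\Omega].
$$

Since $\operatorname{Var}(v'Av)\le C\|A\|_F^2$, we have $E\|A_1\|_F^2\le C(1+\|\mu\|_F^2)$. Also $E\|A_2\|_F^2\le\|\Omega\|_F^2E\|\tau\|_F^2\le CN$.

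Apply (A.5) again, now to the entries of $A_2$. This gives an array $\tau^*_{ik,rl}$ with $E\|\tau^*\|_F^2\le C$. The array $(A_3)_{ikr}=\sum_l\tau^*_{ik,rl}v_l$ then satisfies $E\|A_3\|_F^2\le C$.

Fix $v$, and let $p_v$ be the density of $b=Uv+\xi$. Let $\psi:\mathbb R^\ell\to\mathbb R^\ell$ be smooth with compact support. Two uses of (A.5) and Gaussian integration by parts in $\xi$ give

$$
\begin{aligned}
E\langle b+\Gamma\nabla\log p_v(b),\psi(b)\rangle&=E\langle b,\psi\rangle-E\langle\Gamma,\nabla\psi\rangle\\
&=E\langle\mu v,\psi\rangle+E\langle A_1+A_2,\nabla\psi\rangle\\
&=E\langle\mu v,\psi\rangle+E\langle A_1,\nabla\psi\rangle+E\langle A_3,\nabla^2\psi\rangle\\
&=E\langle\mu v+A_1\xi+A_3[\xi\xi'-I],\psi\rangle.
\end{aligned}
$$

In the last line, $A_3$ is contracted in its last two indices. That vector has second moment at most $2\|A_3\|_F^2$ over $\xi$. By duality, after averaging over $v$,

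$$
E\|b+\Gamma\nabla\log p_v(b)\|^2\le C(1+\|\mu\|_F^2).
$$

Since $\Gamma\succeq I$, the Gaussian logarithmic Sobolev inequality bounds the expected relative entropy by half the left side.

Now let $\delta>0$. Write the true and approximating laws of $U$ as $(1-\delta)\pi_0+\delta\pi_1$ and $(1-\delta)\pi_0+\delta\pi_2$. Let $p_v$ and $\tilde p_v$ be the resulting laws of $b$, and let $p_{v,i}$ correspond to $\pi_i$. Let $\tilde{\mathcal N}$ be the normal law associated with the approximating model. Convexity of relative entropy gives

$$
\mathrm{KL}(p_v\|\tilde{\mathcal N})\le(1-\delta)\mathrm{KL}(p_{v,0}\|\tilde{\mathcal N})+\delta\,\mathrm{KL}(p_{v,1}\|\tilde{\mathcal N}).
$$

The first term is at most $\mathrm{KL}(\tilde p_v\|\tilde{\mathcal N})+\log2$, because a binary mixture label has entropy at most $\log2$. The second is at most $C\delta(N+\|v\|^2)$. The two versions of $\Gamma$ differ by at most $C\delta$ in operator norm, which changes the expected relative entropy by at most $CN\delta$. The two versions of $\|EU\|_F^2$ also differ by at most $CN\delta$. ∎

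**Lemma 6.** *Let $t\notin\mathcal I$ and $\mathcal I^+=\mathcal I\cup\{t\}$. Put $b=U_{\mathcal I}\bar x_t$ and $r=\|\bar x_t\|^2$.*

*(a) The expected relative entropy of the law of $(a_t,r,b)$ given $\mathcal D_{\mathcal I}$, with respect to*

$$
\mathcal N(Ea_t,I)\otimes\mathcal N(\operatorname{tr}\bar\Sigma_t,N)\otimes\mathcal N(0,\Gamma_{\mathcal I}[\bar\Sigma_t]), \tag{A.6}
$$

*is at most $C$.*

*(b) For $\|A\|\le1$,*

$$
E\big\|E[U_{\mathcal I}A\bar x_t\mid\mathcal D_{\mathcal I^+}]\big\|^2\le C+2E\|\Gamma_{\mathcal I}[A\bar\Sigma_t]\|_F^2.
$$

*Proof.* The data $\mathcal D_{\mathcal I^+}$ are equivalent to $(\mathcal D_{\mathcal I},a_t,r,b)$. Write $U=U_{\mathcal I}$, and define

$$
\varepsilon_{\mathcal I}=E\|E[U\mid\mathcal D_{\mathcal I}]\|_F^2,\qquad v=(\bar w_t',\zeta_t')',\qquad b^A=UA(\bar w_t+2\zeta_t)+\xi^*,
$$

where $\xi^*$ is a new standard normal vector. Exchanging $\zeta_t$ and $\xi_t$ preserves the joint law and leaves $(U,\mathcal D_{\mathcal I^+})$ fixed. Therefore

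$$
E[\bar x_t\mid\mathcal D_{\mathcal I^+}]=E[\bar w_t+2\zeta_t\mid\mathcal D_{\mathcal I^+}],\qquad E[UA\bar x_t\mid\mathcal D_{\mathcal I^+}]=E[b^A\mid\mathcal D_{\mathcal I^+}]. \tag{A.7}
$$

*Step 1: a joint entropy bound.* We have

$$
\begin{pmatrix}b\\b^A\end{pmatrix}=\begin{pmatrix}U&U\\UA&2UA\end{pmatrix}v+\begin{pmatrix}U\xi_t\\\xi^*\end{pmatrix}.
$$

The last vector is standard normal and independent of $(\mathcal D_{\mathcal I},U,v)$. By Lemma 4, Lemma 5 applies given $\mathcal D_{\mathcal I}$. Its covariance matrix satisfies $I\preceq\Gamma\preceq CI$ and has blocks

$$
\Gamma_{11}=\Gamma_{\mathcal I}[\bar\Sigma_t],\qquad\Gamma_{21}=\Gamma_{\mathcal I}[A\bar\Sigma_t].
$$

Let $\mathbb P$ be the law of $(\mathcal D_{\mathcal I},v,b,b^A,a_t,r)$. Define a reference law $\mathbb Q$ as follows. The pair $(\mathcal D_{\mathcal I},v)$ keeps its product law. Given this pair, $(b,b^A)$ is $\mathcal N(0,\Gamma)$. The pair $(a_t,r)$ is independent of everything else and follows the first two factors of (A.6).

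Under $\mathbb P$, choose a subspace of dimension $d-\ell-1$ orthogonal to the rows of $U$ and to $\bar w_t+\zeta_t$. The component of $\xi_t$ in it adds a $\chi^2_{d-\ell-1}$ term to $r$. The measurement error adds an $\mathcal N(0,2I_K)$ term to $a_t$. These two terms are independent of each other, of the rest of $(a_t,r)$, and of $(\mathcal D_{\mathcal I},v,b,b^A)$.

The chi-square density is at most $C/\sqrt N$. Hence the differential entropy of $(a_t,r)$ given $(\mathcal D_{\mathcal I},v,b,b^A)$ is at least $\frac12\log N-C$. Since $\operatorname{Var}r\le CN$, the expected negative log reference density of $(a_t,r)$ is at most $\frac12\log N+C$. The chain rule and Lemma 5 give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(1+\varepsilon_{\mathcal I}). \tag{A.8}
$$

*Step 2: $\varepsilon_{\mathcal I}\le1$.* Under $\mathbb Q$, $v$ is independent of $\mathcal D_{\mathcal I^+}$ and has its true law. By (A.7), (A.8) and (F1),

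$$
E\|E[\bar x_t\mid\mathcal D_{\mathcal I^+}]\|^2\le C(1+\varepsilon_{\mathcal I}).
$$

Any date in a set can play the role of $t$. Lemma 4 therefore gives, for every $\mathcal I$,

$$
\varepsilon_{\mathcal I}\le\frac CN\sum_{s\in\mathcal I}(1+\varepsilon_{\mathcal I\setminus\{s\}})+CTe^{-cN}.
$$

Since $\varepsilon_\emptyset=0$ and $T/N\le N^{-1/m}$, induction on the size of $\mathcal I$ shows that $\varepsilon_{\mathcal I}\le1$ for large $N$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C$, and (a) follows by taking marginals.

*Step 3: part (b).* Under $\mathbb Q$ and given $\mathcal D_{\mathcal I^+}$, the vector $b^A$ is normal with mean $\Gamma_{21}\Gamma_{11}^{-1}b$ and covariance at most $CI$. The chain rule and (F1) imply that, under $\mathbb P$,

$$
E\big\|E[b^A\mid\mathcal D_{\mathcal I^+}]-\Gamma_{21}\Gamma_{11}^{-1}b\big\|^2\le C.
$$

Also $E[bb'\mid\mathcal D_{\mathcal I}]=\Gamma_{11}\succeq I$, so $E\|\Gamma_{21}\Gamma_{11}^{-1}b\|^2\le E\|\Gamma_{21}\|_F^2$. Now use (A.7). ∎

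**Lemma 7.** *For every $\mathcal I$ and every $d\times d$ matrix $A$ with $\|A\|\le C$,*

$$
E\|\Gamma_{\mathcal I}[A]\|_F^2\le C+C\sum_{k=1}^{m-1}\frac{T^k}{N^{k+1}}\sum_{|\mathbf j|=k}\operatorname{tr}(A\bar\Phi_{\mathbf j})^2.
$$

*Proof.* Let $\mathcal E(A)=\max_{\mathcal I}E\|\Gamma_{\mathcal I}[A]\|_F^2$. We always have $\|\Gamma_{\mathcal I}[A]\|_F^2\le T\|A\|^2$. On the event in Lemma 4,

$$
\|\Gamma_{\mathcal I}[A]\|_F^2\le\frac C{N^2}\big\|E[\bar X_{\mathcal I}A\bar X_{\mathcal I}'\mid\mathcal D_{\mathcal I}]\big\|_F^2.
$$

Consider column $t$ of $\bar X_{\mathcal I}A\bar X_{\mathcal I}'$. By (A.1), its diagonal entry has second moment at most $\operatorname{tr}(A\bar\Sigma_t)^2+CN$. Its other entries form the vector

$$
S_{\mathcal I\setminus\{t\}}^{1/2}U_{\mathcal I\setminus\{t\}}A\bar x_t.
$$

The first factor is $\mathcal D_{\mathcal I}$-measurable and has norm at most $C\sqrt N$ on the same event. Apply Lemma 6(b), sum over $t$, and expand $\bar\Sigma_t=\sum_jG_{tj}\bar\Phi_j$. This gives the recursion

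$$
\mathcal E(A)\le C+\frac{CT}{N^2}\sum_{j=0}^L\operatorname{tr}(A\bar\Phi_j)^2+\frac{CT}N\sum_{j=0}^L\mathcal E(A\bar\Phi_j).
$$

Use it $m-1$ times. The remainder is at most $C(T/N)^{m-1}T=CN(T/N)^m$, which is bounded by Assumption 4. ∎

**Proof of Theorem 1.** Take $H_f=\hat\Lambda_1'\Lambda/\sqrt N$. Lemma 1 and (A.1) give the claims about $\hat f_t$.

Let $(H_0,H)$ be the matrix whose entry in row $\mathbf j$ and column $a\in\{0,\dots,L\}$ is

$$
N^{-1/2}\gamma^{-k}\operatorname{tr}(\Phi_a\Phi^*_{1,j_1}\cdots\Phi^*_{k,j_k}),\qquad k=|\mathbf j|.
$$

Then $\|H_0\|\le C\sqrt N$, and Lemma 3 gives $E^*\|\hat q_t-H_0-Hg_t\|^2\le C$.

For $u\in\mathbb R^L$, put $\Delta=\sum_{a=1}^Lu_a\Phi_a$. Then

$$
u'\mathcal Ju=\sum_{k=0}^{m-1}\frac{T^k}{N^{k+1}}\sum_{|\mathbf j|=k}\operatorname{tr}(\Delta\Phi_{\mathbf j})^2. \tag{A.9}
$$

Substitute (A.2) for block $B_{4+i}$ into the $i$th letter of each word. Since $T\asymp n$, the terms without a factor $\Xi$ contribute at most $C\|Hu\|^2$. Every other trace has $k\ge1$, and its square is at most $C\|\Delta\|_F^2N/\sqrt n$. By (5.1), these traces contribute at most

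$$
C\sqrt T\,\frac{\|\Delta\|_F^2}N=C\sqrt T\,(0,u')P(0,u')'\le C\|u\|\sqrt{u'\mathcal Ju}.
$$

Hence $u'\mathcal Ju\le C(\|Hu\|^2+\|u\|^2)$. ∎

**Proof of Theorem 2.** By the preceding proof, $\hat F_t=\mathbf HF_t+\nu_t$ with $E^*\|\nu_t\|^2\le C$, where

$$
\mathbf H=\begin{pmatrix}H_f&0&0\\0&\sqrt N&0\\0&H_0&H\end{pmatrix}.
$$

Define $\mathcal R(\theta)^2=\|\beta-\mathbf H'\theta\|^2+\|\theta\|^2$. Let $\theta_q$ minimize $\|\beta_g-H'\theta_q\|^2+\|\theta_q\|^2$. The minimum is $\beta_g'(I+H'H)^{-1}\beta_g$, which is at most $C\rho^2$ by Theorem 1. Complete $\theta_q$ to a vector $\theta^*$ by setting

$$
\theta_f=(H_f')^{-1}\beta_f,\qquad\theta_0=(\beta_0-H_0'\theta_q)/\sqrt N.
$$

Then $\mathcal R(\theta^*)\le C(\rho+N^{-1/2})$.

All sums below run over $B_{m+4}$. Put

$$
\mathcal L(\theta)=n^{-1}\sum(\beta'F_t-\theta'\hat F_t)^2+\|\theta\|^2.
$$

We have $\beta'F_t-\theta'\hat F_t=(\beta-\mathbf H'\theta)'F_t-\theta'\nu_t$ and $n^{-1}\sum\|\nu_t\|^2=O_p(1)$. By Assumption 2, each of $\mathcal L(\theta)$ and $\mathcal R(\theta)^2$ is at most $O_p(1)$ times the other, uniformly in $\theta$.

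The vectors $F_t$ and $\nu_t$, and the event on the first four blocks, are determined by $\mathcal S_t$ and $x_1,\dots,x_t$. By Assumption 1, these observations are independent of $\mathcal S$ given $\mathcal S_t$. So $\eta_{t+h}$ has mean zero and bounded variance given all of them. The vectors $(F_t',\nu_t')'\eta_{t+h}$ are therefore uncorrelated at lags $h$ and beyond, and their average is $O_p(T^{-1/2})$.

The definition of $\hat\theta$ now gives

$$
\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\frac2n\sum\eta_{t+h}(\hat\theta-\theta^*)'\hat F_t\le\mathcal L(\theta^*)+O_p(T^{-1/2})\big(\mathcal R(\hat\theta)+\mathcal R(\theta^*)\big).
$$

Thus $\mathcal R(\hat\theta)=O_p(\rho+T^{-1/2})$. Finally, $|\hat y_{T+h}-\beta'F_T|\le\mathcal R(\hat\theta)(\|F_T\|+\|\nu_T\|)$. ∎

**Proof of Theorem 3.** Let $u=(I+\mathcal J)^{-1}\beta_g/\rho$, so that $u'(I+\mathcal J)u=1$ and $\beta_g'u=\rho$. Put $\Delta=\sum_{a=1}^Lu_a\Phi_a$.

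Let $s\in[0,1)$ be the fractional part of $u'g_T/\|u\|^2$, and let $\mathcal H^*=\sigma(\mathcal H,g_T-su)$. Then $E_Ty_{T+h}-s\rho$ is $\mathcal H^*$-measurable. With $\bar\Sigma^*=E[\bar\Sigma_T\mid\mathcal H^*]$, we have $\bar\Sigma_T-\bar\Sigma^*=s^*\bar\Delta$ for some $|s^*|\le1$.

Let $\mathcal I=\{1,\dots,T-1\}$. Let $\mathbb P$ be the joint law of the state and of $(\mathcal D_{\mathcal I},a_T,r,b)$, with $r$ and $b$ as in Lemma 6. Under the reference law $\mathbb Q$, the state and $\mathcal D_{\mathcal I}$ keep their joint law, and $(a_T,r,b)$ is drawn from (A.6) with $\bar\Sigma^*$ in place of $\bar\Sigma_T$.

The conditional law of $\mathcal D_{\mathcal I}$ and the map $\Gamma_{\mathcal I}$ depend on the state only through $\mathcal S_{T-1}$. The mean of $a_T$ depends only on $f_T$. Under $\mathbb Q$, the data are therefore independent of $s$ given $\mathcal H^*$.

Under $\mathbb P$, given the state and $\mathcal D_{\mathcal I}$, the mean of $r$ is $\operatorname{tr}\bar\Sigma_T$ and the second moment matrix of $b$ is $\Gamma_{\mathcal I}[\bar\Sigma_T]$. Replacing $\bar\Sigma_T$ by $\bar\Sigma^*$ in (A.6) thus raises the conditional relative entropy by exactly

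$$
\frac{(s^*\operatorname{tr}\bar\Delta)^2}{2N}+\mathrm{KL}\big(\mathcal N(0,\Gamma_{\mathcal I}[\bar\Sigma_T])\,\big\|\,\mathcal N(0,\Gamma_{\mathcal I}[\bar\Sigma^*])\big).
$$

Both covariance matrices have eigenvalues in $[2,C]$, so the second term is at most $C\|\Gamma_{\mathcal I}[\bar\Delta]\|_F^2$.

Restriction to the complement of $\Lambda$ changes each $\Phi_j$ by a bounded matrix of rank at most $2K$. It therefore changes each trace in (A.9) by at most $C$. Lemma 6(a), Lemma 7 and (A.9) give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(1+u'\mathcal Ju)\le C.
$$

The event $\mathcal A$ in (4.1) has the form $|\tilde s-s|\le\epsilon$, where $\tilde s$ depends on $\mathcal H^*$, the data and the randomization. Under $\mathbb Q$, we may regard $\tilde s$ as a function of $\mathcal H^*$ and independent randomization alone.

Condition on $\mathcal H$ and on that randomization. The value of $g_T-su$ determines a segment of length $\|u\|\le1$, and these segments partition $\mathbb R^L$. The event occupies a fraction at most $2\epsilon$ of each segment. Every segment that meets the support of $g_T$ lies in the ball of radius $R+1$. By Fubini's theorem and Assumption 5, $\mathbb Q(\mathcal A)\le C\epsilon$.

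The data processing inequality gives

$$
\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le C.
$$

This proves (4.1) for small $\epsilon$. Enlarging $C$ covers the remaining values.

For the last statement, let $O$ be an independent, uniformly distributed orthogonal matrix. The law of $(Ox_t)_{t\le T}$, given the panel and the state, depends only on $XX'$. Any rule applied to this rotated panel is therefore a randomized kernel forecast. So (4.1) holds on average over $O$, and hence for at least one $O$. ∎
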